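\documentclass[amsmath,amssymb,nofootinbib,prd]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\blacksquare$\par\smallskip}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\M{\mathcal M}
\def\g{\mathfrak g}
\def\tr{\mathop{\rm tr}}
\def\re{\mathop{\rm Re}}
\def\im{\mathop{\rm Im}}

\begin{document}

\title{Analytic Shadow Hamiltonians of Splitting Integrators Exist Only for Free Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We determine when leapfrog and its higher-order relatives exactly conserve an analytic ``shadow'' Hamiltonian. Let $H=\frac12p^2+S(q)$, with $S$ a real analytic function of finitely many variables, and take any consistent integrator made of finitely many drifts and kicks, force-gradient kicks included. We ask for a conserved function that equals $H$ at zero step size and is jointly analytic in $q$, $p$ and the step size near a single point. We prove that one exists if and only if $S$ is a polynomial of degree at most two. For a meromorphic action on a compact connected Lie group, as in lattice QCD, one exists if and only if $S$ is constant. For all other polynomial actions, and for actions with complex singularities, we also show that a subsequence of the Baker--Campbell--Hausdorff coefficients grows factorially at almost every point of phase space.
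\end{abstract}

\maketitle

\section{Introduction}

The Hybrid \cite{duane} and Hybrid Monte Carlo \cite{hmc} algorithms move a lattice field along an approximate solution of Hamilton's equations for $H=\frac12p^2+S(q)$. The approximation is nearly always a splitting integrator, a product of exact steps for the kinetic and potential energies separately. The Baker--Campbell--Hausdorff (BCH) formula writes such a product as the flow of one ``shadow'' Hamiltonian $H'=H+hH_1+h^2H_2+\cdots$, where $h$ is the step size \cite{yoshida93,hlw}. Clark and Kennedy \cite{ck} built their analysis of inexact algorithms on this quantity, taking $H'$ to be exactly conserved and $e^{-H'}$ to be exactly invariant under the molecular dynamics. It is also used to tune integrators for lattice QCD \cite{ksc} and as a sampling weight \cite{ih}.

For a quadratic action the series converges when $h$ is small. For a general analytic action one has an upper bound of the form $C^kk!$ on its terms, so a suitable truncation is conserved up to errors exponentially small in $1/h$ \cite{neishtadt,bg,hl,gv}. The series is expected to diverge, but the results in this direction known to us concern generic systems or one degree of freedom. Discretization generically splits homoclinic orbits \cite{fs}. An entire automorphism of the plane cannot have an unsplit saddle connection \cite{ushiki}, and the splitting has been analysed in detail for the standard and H\'enon maps, which are leapfrog steps for the pendulum and the cubic oscillator \cite{suris94,gelfreich,gs}. There is a related classical theory of the fractional iterates of entire functions of one variable \cite{baker,szekeres}. The theorem of Ge and Marsden \cite{gm} restricts symplectic integrators that conserve $H$ itself, assuming that there are no other integrals. These results leave room for exceptional interacting theories, such as integrable ones, and for an integrator specially tuned to a given action.

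Our aim is to show that there are no exceptions. For any number of degrees of freedom, and any splitting integrator, a conserved deformation of $H$ that is analytic in the fields, momenta and step size exists only if the theory is free. The deformation need not be the BCH series, and it need only be defined near one point of phase space. For interacting polynomial actions, and for actions with complex singularities, we show further that the factorial in the upper bound is attained almost everywhere. Clark and Kennedy also argued that one cannot adjust the Hamiltonian given to the integrator so that the desired one is conserved. We prove this for entire interacting actions and entire adjustments, and note that it can fail for adjustments with poles.

The main idea is to regard the number of integration steps as a continuous variable. Chebyshev's inequality for polynomials in this variable shows that an exact shadow Hamiltonian forces every true trajectory to be an entire function of complex time. We then prove that only free theories have this property. For one degree of freedom that statement is known \cite{forstneric}. In higher dimensions it depends on the positivity of the kinetic energy, and our proof uses rescaling arguments in the manner of Wiman--Valiron theory and Zalcman's lemma \cite{hayman,zalcman}.

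The plan of the paper is this. In \S\ref{sec:int} we define the integrators and state the results. In \S\ref{sec:exact} we continue the action and the trajectories into the complex domain, and in \S\ref{sec:entire} we classify the actions whose trajectories are all entire. The growth of the BCH coefficients is the subject of \S\ref{sec:large}. Two standard facts from complex analysis are recalled in the Appendix.

\section{Symplectic Integrators}
\label{sec:int}

We treat two kinds of field together.
\begin{itemize}
\item For {\em scalar fields} the configuration space is $\M=\R^d$, and $S$ is a real analytic function on a connected open subset of it. The momenta lie in $\g=\R^d$, and $qe^w$ stands for $q+w$.
\item For {\em gauge fields} $\M$ is a compact connected Lie group $G$, realized as a group of special unitary matrices, and $S$ is a quotient of two real analytic functions on $G$. The momenta lie in the Lie algebra $\g$, which carries an invariant positive inner product.\footnote{In lattice QCD $G$ has one factor of $SU(3)$ for each link, and the pseudofermion fields are fixed parameters in $S$.}
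\end{itemize}
The complexification $\M_\C$ is $\C^d$ or $G_\C=G\exp(i\g)$, the latter being a connected closed submanifold of the space of matrices. The dot product is extended bilinearly to $\g_\C$. We call $S$ {\em entire} if it extends holomorphically to $\M_\C$, and {\em polynomial} if it is a polynomial in the components or matrix elements of $q$. We call it {\em free} if it is a polynomial of degree at most two (scalar fields) or a constant (gauge fields).

Write $\partial_wf(q)=w\cdot\nabla f(q)=\frac d{dt}f(qe^{tw})|_{t=0}$. The Hamiltonian vector fields of $\frac12p^2$ and of $S$ are
\[
Q=\partial_p=p\cdot\nabla,\qquad P=-\nabla S\cdot\frac\partial{\partial p},
\]
and $\hat H=Q+P$. We write $x=(q,p)$, and identify a vector field $X$ with the vector $Xx$ of its components. An {\em integrator} $U_h$ is a finite composition of drifts and kicks,
\begin{equation}
(q,p)\mapsto\bigl(qe^{a_ihp},\,p\bigr),\qquad
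(q,p)\mapsto\Bigl(q,\;p-h\nabla\bigl[b_iS+c_ih^2\,\nabla S\cdot\nabla S\bigr]\Bigr),
\label{eq:steps}
\end{equation}
with real coefficients satisfying $\sum a_i=\sum b_i=1$. It is symplectic, and $U_hx=x+h\hat Hx+O(h^2)$. We assume nothing about its order or symmetry. With $U_h^*f=f\circ U_h$, the BCH formula gives the formal identity
\begin{equation}
\ln U_h^*=h\sum_{k\ge0}h^kX_k,\qquad X_k=\hat H_k,\qquad H_0=H,
\label{eq:bch}
\end{equation}
where $X_1=\kappa[Q,P]$ for some number $\kappa$. In Dynkin's form of the formula, $H_k$ is a combination of Poisson brackets nested at most $k$ deep, whose coefficients have total modulus at most $C^k$. Cauchy's estimate on $k$ nested balls gives the familiar bound
\begin{equation}
|H_k|\le C^kk!\qquad(k\ge1),
\label{eq:upper}
\end{equation}
locally uniformly on any complex domain where $S$ is holomorphic. We say that a sequence $f_k$ is {\em subfactorial} on a set if $(|f_k|/k!)^{1/k}\to0$ uniformly on that set.

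\begin{definition}
An {\em exact shadow Hamiltonian} for $U_h$ at a point $x_0$ of phase space is a function $K(x,h)$, analytic near $(x_0,0)$, such that $K(x,0)=H(x)$ and $K(U_hx,h)=K(x,h)$.
\end{definition}
Since $U_h$ preserves volume, the last condition says equally that the density $e^{-K}$ is invariant.

\begin{theorem}\label{thm:main}
An integrator has an exact shadow Hamiltonian at some point if and only if $S$ is free. In particular, if $S$ is not free then $\sum h^kH_k(x)$ does not converge uniformly on any complex neighbourhood of any point $(x_0,0)$.
\end{theorem}

\begin{theorem}\label{thm:growth}
Suppose that $S$ is a polynomial that is not free, or that $S$ is not entire. Then for every integrator, at almost every point $x$ of phase space,
\[
0<\limsup_{k\to\infty}\left(\frac{|H_k(x)|}{k!}\right)^{1/k}<\infty .
\]
\end{theorem}
An entire rational function on $\M_\C$ is a polynomial, so Theorem~\ref{thm:growth} covers every rational action that is not free. Examples are $\phi^4$ theory, the XY model, and the Wilson gauge action with or without Wilson or staggered pseudofermions.

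\section{Consequences of Exact Conservation}
\label{sec:exact}

\subsection{The Residual Map}

Let $K$ be an exact shadow Hamiltonian at $x_0$, and let $\phi_h^t$ be the flow of $\hat K(\cdot,h)$ for time $th$. The map $U_h$ is symplectic and conserves $K$, so it commutes with $\phi_h^t$ for small $h$. It therefore also commutes with the residual map
\[
W_h=U_h^{-1}\circ\phi_h^1 .
\]
Both $U_h$ and $\phi^1_h$ equal $x+h\hat Hx$ to first order, so $W_h$ moves points by only $O(h^2)$. Hence there are a complex neighbourhood $B$ of $x_0$ and a number $r>0$ such that, for every integer $J\ge1$, the maps
\begin{equation}
W_h^j\circ\phi_h^s\qquad(0\le j\le J,\quad 0\le s\le1)
\label{eq:residual}
\end{equation}
are holomorphic for $x\in B$ and $|h|\le r/\sqrt J$, with values in a fixed compact set.

\begin{lemma}\label{lem:sub}
If there is an exact shadow Hamiltonian at $x_0$ then $X_k$ is subfactorial on $B$.
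\end{lemma}
\begin{proof}
Since $U_h$ and $W_h$ commute, $\ln U_h^*=h\hat K-\ln W_h^*$ as formal series. The Taylor coefficients of $\hat K$ are $O(C^k)$. In
\[
(\ln W_h^*)x=\sum_{j\ge1}\frac{(-1)^{j-1}}j(W_h^*-1)^jx
\]
only the terms with $j\le k$ contribute to the coefficient of $h^k$. By (\ref{eq:residual}) they are bounded by $C2^j$ for $|h|\le r/\sqrt k$. Cauchy's estimate bounds that coefficient by $C^kk^{k/2}$, which is subfactorial.\footnote{This way of estimating a logarithm by finite differences of iterates is used in \cite{gv}.}
\end{proof}

\subsection{Continuation of the Action}

\begin{lemma}\label{lem:action}
If $X_k$ is subfactorial on a complex neighbourhood of a real point $(q_0,p_0)$ then $S$ is entire.
\end{lemma}
\begin{proof}
We first find the highest power of $p$ in $X_kp$. In terms of $v=hp$ and $\epsilon=h^2$ the steps (\ref{eq:steps}) are $q\mapsto qe^{a_iv}$ and $v\mapsto v-\epsilon b_i\nabla S+O(\epsilon^2)$. Put $D=v\cdot\nabla$ and $b(z)=\sum_ib_ie^{\gamma_iz}$, where $\gamma_i$ is the sum of the drift coefficients preceding the $i$th kick. Acting on formal series in $v$ and $\epsilon$ we have $U_h^*=e^D+O(\epsilon)$ and $(U_h^*-1)v=-\epsilon\,b(D)\nabla S+O(\epsilon^2)$. Thus
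\[
(U_h^*-1)^jv=-\epsilon\,(e^D-1)^{j-1}b(D)\nabla S+O(\epsilon^2),
\]
and summing the logarithmic series gives
\[
(\ln U_h^*)v=-\epsilon\,m(D)\nabla S+O(\epsilon^2),\qquad
m(z)=\frac{z\,b(z)}{e^z-1}=\sum_{k\ge0}m_kz^k .
\]
Comparing with (\ref{eq:bch}), we see that $X_kp$ is a polynomial in $p$ of degree at most $k$, and that its part of degree $k$ is $-m_k(p\cdot\nabla)^k\nabla S$.

The sequence $b(2\pi in)$ is a finite combination of geometric progressions with non-zero ratios, and it equals $1$ at $n=0$. By Vandermonde's determinant it cannot vanish for all $n\ge1$. Take the least $n\ge1$ with $\beta=b(2\pi in)\ne0$. The singularities of $m$ nearest the origin are simple poles at $\pm2\pi in$, so
\[
m_k=-\bigl(\beta+(-1)^k\bar\beta+o(1)\bigr)(2\pi in)^{-k}.
\]
Hence $|m_k|\ge C^{-k}$ for all large $k$ of at least one parity.

A bound on $X_kp$ for $|p-p_0|\le\rho$ also bounds its part of degree $k$ for $|p|\le\rho$, by Cauchy's estimate. So $\partial_w^k\nabla S(q)$, and with it $\partial_w^{k+1}S(q)$, is subfactorial along that parity for $|w|\le\rho$ and complex $q$ near $q_0$. One more Cauchy estimate in $q$ deals with the other parity. Therefore
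\[
S(q;w)=\sum_{k\ge0}\frac{\partial_w^kS(q)}{k!}
\]
is holomorphic for $q$ near $q_0$ and all $w\in\g_\C$. It equals $S(qe^w)$ for small $w$. For scalar fields this completes the proof.

For gauge fields write $S=S_1/S_2$. By analytic continuation $S_1(qe^w)=S_2(qe^w)S(q;w)$ for real $q$ near $q_0$ and all $w\in\g$. Every element of $G$ has the form $q_0e^w$, so on varying $q$ with $w$ fixed we find that $S$ is analytic on all of $G$. It is then holomorphic on a connected complex neighbourhood $\Omega$ of $G$. Lemma~\ref{lem:spread} of the Appendix, applied to $\partial_w^kS/k!$, shows that $S(q;w)$ is holomorphic on $\Omega\times\g_\C$. By the polar decomposition, $qe^{iY}\mapsto S(q;iY)$ with $q\in G$ and $Y\in\g$ is a real analytic function on $G_\C$. It agrees with the holomorphic extension of $S$ near $G$, so it satisfies the Cauchy--Riemann equations everywhere.
\end{proof}

\subsection{Continuation of the Trajectories}

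Once $S$ is entire the steps (\ref{eq:steps}) are holomorphic on the whole complex phase space. The next lemma needs no more of their structure than this.

\begin{lemma}\label{lem:traj}
Let $S$ be entire. Let $U_hx=x+h\hat Hx+O(h^2)$ be any family of symplectic maps of $\M_\C\times\g_\C$ to itself, jointly holomorphic in $x$ and $h$ for $|h|<h_0$. If $U_h$ has an exact shadow Hamiltonian at some point, then every complex solution of Hamilton's equations for $H$ is an entire function of time.
\end{lemma}
\begin{proof}
Expand the flow of $K$ in powers of $h$ at fixed $t$:
\[
\phi_h^tx=\sum_{j\ge0}\frac{(th)^j}{j!}\hat K^jx=\sum_{n\ge0}h^nA_n(t,x).
\]
Here $A_n$ is a polynomial in $t$ of degree at most $n$, and its coefficient of $t^n$ is $\hat H^nx/n!$.

Let $0\le t\le J$, and write $t=j+s$ with $j$ an integer and $0\le s\le1$. For small $h$,
\[
\phi_h^t=(U_h\circ W_h)^j\circ\phi_h^s=U_h^j\circ\bigl(W_h^j\circ\phi_h^s\bigr).
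\]
We may take $r<h_0$ in (\ref{eq:residual}). Since $U_h^j$ is defined everywhere, the right side is holomorphic for $x\in B$ and $|h|\le r/\sqrt J$. It is bounded there by a constant $C_J$, whose size will not matter. Hence
\[
|A_n(t,x)|\le C_J\bigl(\sqrt J/r\bigr)^n\qquad(0\le t\le J).
\]
By Chebyshev's inequality, the coefficient of $t^n$ in a polynomial of degree at most $n$ is at most $(4/J)^n$ times its maximum modulus on $[0,J]$. Therefore
\[
\frac{|\hat H^nx|}{n!}\le C_J\left(\frac4{r\sqrt J}\right)^n .
\]
As $J$ is arbitrary, $\hat H^nx$ is subfactorial on $B$. The local existence theorem for holomorphic differential equations gives $|\hat H^nx|\le C^nn!$ near every point of the complex phase space. By Lemma~\ref{lem:spread} the sequence is subfactorial on every compact set, so the solution $\sum_n\tau^n\hat H^nx/n!$ converges for all $x$ and all $\tau\in\C$.
\end{proof}

\section{Actions with Entire Trajectories}
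\label{sec:entire}

\begin{theorem}\label{thm:entire}
Let $S$ be entire and real on $\M$. If every complex solution of Hamilton's equations is an entire function of time then $S$ is free.
\end{theorem}

The proof occupies the next four subsections. We magnify $S$ near infinity until it has an explicit singular solution, so we first need a consequence of the hypothesis that survives limits.

\subsection{Tame Actions}

Call a holomorphic function $S$ on $\M_\C$ {\em tame} if
\begin{equation}
\oint t^jp(t)\,dt=0\qquad(j=0,1,2,\dots)
\label{eq:tame}
\end{equation}
for every solution that can be continued once around a circle centred at $t=0$, whether or not it returns to its initial value. The hypothesis of Theorem~\ref{thm:entire} implies that $S$ is tame.

Tameness is preserved by three {\em symmetries}: multiplying $S$ by a non-zero complex number, which rescales time; translating its argument on either side by an element of $\M_\C$; and, for scalar fields, dilating its argument by a non-zero complex factor. It is also preserved by locally uniform limits, because solutions along a compact path depend continuously on the equations of motion.

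We say that $S$ has a {\em singular line} if there is a $u\in\g_\C$ with $u\cdot u=1$ such that $\nabla S$ is parallel to $u$ at all the points $e^{zu}$ (meaning $zu$ for scalar fields), and $s(z)=S(e^{zu})$ has one of the forms
\begin{equation}
s(z)=cz^m\quad(m\ge3),\qquad s(z)=ce^{\nu z}\quad(\nu\ne0),
\label{eq:models}
\end{equation}
with $c\ne0$. Motion along such a line obeys $\ddot z=-s'(z)$. This has the self-similar solution $z=z_*t^{-\alpha}$ with $\alpha=2/(m-2)$ and $z_*\ne0$ in the first case, and $z=z_*-(2/\nu)\ln t$ in the second, where we put $\alpha=0$. In both cases the momentum is a non-zero multiple of $t^{-\alpha-1}$. This violates (\ref{eq:tame}) for $j=\alpha$ if $\alpha$ is an integer, and for $j=0$ otherwise. Thus {\em a tame action has no singular line}. In particular,
\begin{equation}
e^{a\cdot z}\hbox{ is tame on }\C^d\hbox{ only if }a\cdot a=0.
\label{eq:null}
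\end{equation}
We shall often use the following case of Liouville's theorem: an entire function with $\Sigma(0)=1$ and $|\Sigma(z)|\le|e^{a\cdot z}|$ equals $e^{a\cdot z}$.

\subsection{Polynomial Actions}

\begin{lemma}\label{lem:degen}
Let $S$ be a real polynomial action that is not free. There is a family of actions $S_w$, polynomial in $w\in\C$, such that $S_0$ has a singular line, and $S_w$ for $w\neq0$ is obtained from $S$ by symmetries depending continuously on $w$. Hence $S$ is not tame.
\end{lemma}
\begin{proof}
For scalar fields let $m\ge3$ be the degree of $S$, and put $S_w(q)=w^mS(q/w)$. Then $S_0$ is a real homogeneous polynomial. A point $u$ at which $|S_0|$ is largest on the real unit sphere spans a singular line.

For gauge fields write $S(q)=\sum_\Lambda\tr\bigl(A_\Lambda\Gamma_\Lambda(q)\bigr)$, a finite sum over irreducible representations $\Gamma_\Lambda$ labelled by their highest weights. We regard weights as vectors in the Lie algebra $\mathfrak t$ of a maximal torus, so that $e^Y$ acts on a vector of weight $\mu$ by $e^{i\mu\cdot Y}$. Fix a $\Lambda$ of greatest length with $A_\Lambda\ne0$. It is non-zero because $S$ is not constant.

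Every weight $\mu$ of every representation that occurs has $|\mu|\le|\Lambda|$, and $\Lambda$ itself occurs only as the highest weight of $\Gamma_\Lambda$. Therefore $\mu\cdot\Lambda<\Lambda\cdot\Lambda$ for all $\mu\ne\Lambda$. Choose $\xi\in\mathfrak t$ with $e^{2\pi\xi}=1$, and with direction so close to that of $\Lambda$ that the integers $\mu\cdot\xi$ are less than $\Lambda\cdot\xi$ for all these $\mu$. Let $\chi:\C^\times\to G_\C$ be the holomorphic homomorphism with $\chi(e^{i\theta})=e^{-\theta\xi}$, and put
\[
S_w(q)=w^{2\Lambda\cdot\xi}\,S\bigl(g_1\chi(w)\,q\,\chi(w)g_2\bigr),\qquad g_1,g_2\in G.
\]
This is a polynomial in $w$. If $v$ is a unit highest weight vector of $\Gamma_\Lambda$ then
\[
S_0(q)=c\,\langle v,\Gamma_\Lambda(q)v\rangle,\qquad
c=\langle v,\Gamma_\Lambda(g_2)A_\Lambda\Gamma_\Lambda(g_1)v\rangle ,
\]
and by irreducibility we can choose $g_1$ and $g_2$ so that $c\ne0$. The function $S_0$ is invariant under conjugation by the torus, so on $\exp\mathfrak t_\C$ its gradient lies in $\mathfrak t_\C$. There $S_0(e^Y)=ce^{i\Lambda\cdot Y}$, so $u=\Lambda/|\Lambda|$ gives a singular line.
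\end{proof}

\subsection{Scalar Fields}

We first show that a tame action is controlled by its values at real points.

\begin{lemma}\label{lem:real}
There is a constant $C$, depending only on $d$, such that for every tame $S$ on $\C^d$ and every $R>0$,
\[
\sup_{z\in\C^d,\ |z|\le R/10}|S(z)|\le C\sup_{x\in\R^d,\ |x|\le R}|S(x)| .
\]
\end{lemma}
\begin{proof}
By dilation we may take $R=1$. If the lemma is false there are tame $S_n$ with $|S_n|\le1$ on the real unit ball and $\sup_{|z|\le1/10}|S_n|\ge e^n$. For $z=x+iy$ put
\[
\varrho=1-|x|^2,\qquad\sigma=|y|/\varrho,\qquad f(\sigma)=\frac\sigma{1-4\sigma},
\]
and consider $\ln|S_n(z)|-nf(\sigma)$ on the domain $|x|<1$, $\sigma<\frac14$. Its supremum exceeds $n/2$, because $f<\frac12$ for $|z|\le\frac1{10}$. It tends to $-\infty$ at boundary points with $|x|<1$, and its upper limit is at most $0$ at boundary points with $|x|=1$. It therefore attains its maximum at an interior point $z_n=x_n+iy_n$, where $|S_n(z_n)|\ge e^{n/2}$. Define the tame functions
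\[
\Sigma_n(z)=\frac{S_n(z_n+\lambda_nz)}{S_n(z_n)},\qquad
\lambda_n=\frac{\varrho_n}{nf'(\sigma_n)}=\frac{\varrho_n(1-4\sigma_n)^2}n .
\]
For bounded $z=\xi+i\eta$ the displacement $\lambda_nz$ changes both $\varrho$ and $1-4\sigma$ by a factor $1+O(1/n)$. It changes $\sigma$ by
\[
\frac{\lambda_n}{\varrho_n}\Bigl[\,|\eta+y_n/\lambda_n|-|y_n/\lambda_n|+2\sigma_nx_n\cdot\xi+o(1)\Bigr].
\]
By the maximality of $z_n$, the expression in square brackets is an upper bound for $\ln|\Sigma_n(z)|$, locally uniformly in $z$. So a subsequence of the $\Sigma_n$ converges to a tame function $\Sigma$ with $\Sigma(0)=1$.

Suppose that $y_n/\lambda_n\to\eta_0$ along a further subsequence. For real $\xi$ and large $n$ we have $|\Sigma_n(\xi-iy_n/\lambda_n)|\le e^{-n/2}$. Then $\Sigma$ vanishes on $\R^d-i\eta_0$, and hence identically, which is impossible.

Thus $|y_n|/\lambda_n\to\infty$. We may assume that $y_n/|y_n|\to\hat y$ and $2\sigma_nx_n\to\beta$, where $|\beta|\le\frac12$. Now $\ln|\Sigma|\le\beta\cdot\xi+\hat y\cdot\eta$, so $\Sigma=e^{a\cdot z}$ with $a=\beta-i\hat y$. But $\re(a\cdot a)=|\beta|^2-1\ne0$, contrary to (\ref{eq:null}).
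\end{proof}

The next lemma selects points at which growth looks exponential. On $G_\C$ we use the norm $|q|^2=\tr q^\dagger q$.

\begin{lemma}\label{lem:points}
Let $S$ be continuous and not polynomially bounded on $\R^d$ or on $G_\C$. There are points $q_n$ of that space with $|q_n|\to\infty$ and $S(q_n)\ne0$, and numbers $0<\lambda_n\le15/n$, such that
\[
|S(q)|\le|S(q_n)|\,(1-\theta/n)^{-n}\qquad\hbox{whenever}\quad|q|^2=|q_n|^2(1+\lambda_n\theta),\quad\theta<n.
\]
\end{lemma}
\begin{proof}
Let $M(R)=\max_{|q|\le R}|S(q)|$. The ratio $M(2R)/M(R)$ is unbounded as $R\to\infty$, so there are $R_n\to\infty$ with $M(R_n/2)>(4/3)^nM(R_n/4)$. Let $q_n$ maximize $|S(q)|(1-|q|^2/R_n^2)^n$ on $|q|\le R_n$. The maximum exceeds $M(R_n/4)$, so $\omega_n=|q_n|^2/R_n^2$ lies in $(\frac1{16},1)$. With $\lambda_n=(1-\omega_n)/(n\omega_n)$, the stated inequality expresses the maximality of $q_n$.
\end{proof}

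We can now prove Theorem~\ref{thm:entire} for scalar fields. If $S$ is polynomially bounded on $\R^d$ then it is a polynomial by Lemma~\ref{lem:real} and Liouville's theorem, and so it is free by Lemma~\ref{lem:degen}.

Suppose that it is not polynomially bounded. Apply Lemma~\ref{lem:points}, and pass to a subsequence and rotate the coordinates so that $q_n/|q_n|$ tends to the first basis vector. The real tame functions $S(q_n+\frac12\lambda_n|q_n|x)/S(q_n)$ have modulus at most $e^{x_1+o(1)}$, locally uniformly on $\R^d$. By Lemma~\ref{lem:real} a subsequence converges locally uniformly on $\C^d$ to a real tame function $\Sigma$ with
\[
\Sigma(0)=1,\qquad|\Sigma(x)|\le e^{x_1}\quad(x\in\R^d),\qquad|\Sigma(z)|\le Ce^{10|z|}\quad(z\in\C^d).
\]
We shall show that $g(z)=e^{-z_1}\Sigma(z)$ is independent of $z_1$.

The function $g$ has exponential type and is bounded by $1$ on $\R^d$. By the Phragm\'en--Lindel\"of and three lines theorems,
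\[
\psi(y)=\sup_{x\in\R^d}\ln|g(x+iy)|
\]
is convex, with $\psi(0)=0$ and $\psi(y)\le11|y|$. So $\psi(ny)/n$ increases to a convex Lipschitz function $\psi_\infty(y)\ge\psi(y)$.

Let $\psi_\infty$ be differentiable at $y_0$, with gradient $\beta$. Subgradients of a convergent sequence of finite convex functions, taken at points tending to a point where the limit is differentiable, converge to the gradient there \cite[Theorem~24.5]{rockafellar}. Hence $\psi(ny_0+y)-\psi(ny_0)\to\beta\cdot y$ locally uniformly. Choose $\zeta_n\in\R^d+iny_0$ with $\ln|g(\zeta_n)|\ge\psi(ny_0)-1/n$. Every subsequential limit of $g(\zeta_n+z)/g(\zeta_n)$ has modulus at most $e^{\beta\cdot\im z}$, and so equals $e^{-i\beta\cdot z}$. Therefore
\[
\Sigma(\zeta_n+z)/\Sigma(\zeta_n)\to e^{z_1-i\beta\cdot z}.
\]
This limit is tame, so (\ref{eq:null}) gives $1-|\beta|^2-2i\beta_1=0$, and in particular $\beta_1=0$.

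As this holds for almost every $y_0$, the function $\psi_\infty$ is independent of $y_1$. Thus $g$ is bounded, and hence constant, on every complex line parallel to the $z_1$ axis. On $\R^d$ the function $g$ is real and has a maximum at the origin, so its gradient vanishes at the origin and therefore along the whole $z_1$ axis. That axis is a singular line of the tame function $\Sigma$, which is a contradiction.

\subsection{Gauge Fields}

Suppose first that $|S(q)|=O(|q|^N)$ on $G_\C$. The component of $S$ in each representation $\Gamma_\Lambda$ is an integral over $G$ of translates of $S$, so it too is $O(|q|^N)$. If it is non-zero then it grows like $e^{\tau|\Lambda|}$ along a suitable curve $g_1e^{-i\tau\Lambda/|\Lambda|}g_2$, on which $|q|=O(e^{C\tau})$ with $C$ independent of $\Lambda$. Hence $|\Lambda|\le CN$. So $S$ is a polynomial, and it is constant by Lemma~\ref{lem:degen}.

Otherwise apply Lemma~\ref{lem:points} on $G_\C$. For bounded $z=\xi+i\eta$ with $\xi,\eta\in\g$,
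\[
|q_ne^{\lambda_nz}|^2=|q_n|^2\bigl(1+\lambda_n\,\mu_n\cdot\eta+O(\lambda_n^2)\bigr),\qquad
\mu_n\cdot\eta=\frac{2\tr(q_n^\dagger q_n\,i\eta)}{|q_n|^2}.
\]
The vectors $\mu_n\in\g$ are bounded. To see that they stay away from zero, write $q_n=g_ne^{iY_n}$ with $g_n\in G$ and $|Y_n|\to\infty$. The function $\ell(\tau)=\ln\tr e^{2i\tau Y_n}$ is convex, and $iY_n$ is Hermitian and traceless, so
\[
\mu_n\cdot Y_n=\ell'(1)\ge\ell(1)-\ell(0)\ge C^{-1}|Y_n|-C.
\]
Along a subsequence we thus have $\mu_n\to\mu\ne0$, and by Lemma~\ref{lem:points} and Liouville's theorem $S(q_ne^{\lambda_nz})/S(q_n)\to e^{-i\mu\cdot z}$ locally uniformly.

Write the equations of motion for the tame action $\lambda_n^2S/S(q_n)$ in the variables $q=q_ne^{\lambda_nz}$ and $p=\lambda_n\tilde p$. Since $\lambda_n\to0$, they converge locally uniformly to the scalar field equations for $(z,\tilde p)$ with action $e^{-i\mu\cdot z}$. Condition (\ref{eq:tame}) passes to this limit, which contradicts (\ref{eq:null}) because $\mu$ is real and non-zero. This completes the proof of Theorem~\ref{thm:entire}.

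\subsection{Proof of Theorem~\ref{thm:main}}

If there is an exact shadow Hamiltonian then $S$ is entire by Lemmas~\ref{lem:sub} and~\ref{lem:action}. All the trajectories are entire by Lemma~\ref{lem:traj}, so $S$ is free by Theorem~\ref{thm:entire}.

Conversely, for constant $S$ we may take $K=H$. For a free scalar field all the generators in (\ref{eq:steps}) belong to the finite-dimensional Lie algebra of polynomials in $(q,p)$ of degree at most two, in which the BCH series converges for small $h$. This proves Theorem~\ref{thm:main}.

Lemma~\ref{lem:traj} and Theorem~\ref{thm:entire} also answer the inversion question raised in \cite{ck}, for entire adjustments.

\begin{corollary}
Let $S$ be real, entire and not free. No family of maps $U_h$ of the kind described in Lemma~\ref{lem:traj} has an exact shadow Hamiltonian, and in particular none conserves $H$. This applies to every integrator obtained by adding counterterms $h\,\delta T_i(p,h)$ and $h\,\delta S_i(q,h)$, entire in all their arguments, to the kinetic energy and the action used in the separate steps.
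\end{corollary}

Two examples show that the hypotheses matter. First, replace the force $-q^3$ in leapfrog by $-q^3/(1+\frac12h^2q^2)$. The result is McMillan's map \cite{mcmillan,suris89}, which conserves $(q_{n+1}-q_n)^2/2h^2+\frac14q_n^2q_{n+1}^2$. So counterterms with complex poles can restore exact conservation. Second, take the indefinite kinetic energy $p_1p_2$ and any polynomial action $S(q_1)$. Repeated Poisson brackets give only the functions $p_2^kS^{(k)}(q_1)$, so the BCH series terminates.

\section{Large Orders}
\label{sec:large}

We now prove Theorem~\ref{thm:growth}. The upper limit is finite by (\ref{eq:upper}). Suppose that it vanishes on a set of positive measure. By Lemma~\ref{lem:spread} and Cauchy's estimate, $H_k$ and $X_k$ are subfactorial on a complex neighbourhood of some real point. Then $S$ is entire by Lemma~\ref{lem:action}, so by hypothesis it is a polynomial that is not free. A second use of Lemma~\ref{lem:spread} shows that $X_k$ is subfactorial on every compact subset of the complex phase space.

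We shall derive a contradiction by comparing the incoming and outgoing discrete versions of the self-similar solution. Such comparisons are familiar from the study of separatrix splitting \cite{suris94,gelfreich,gs}, and the final appeal to Liouville's theorem is in the spirit of \cite{ushiki}.

\subsection{Reduction to One Degree of Freedom}

Take the family $S_w$ of Lemma~\ref{lem:degen}. Each symmetry conjugates the integrator by an affine map of the coordinates and rescales $h$. So the fields $X_k$ belonging to $S_w$ are subfactorial on compact sets, uniformly for $|w|=1$. They are polynomials in $w$, so by the maximum principle the same holds for $S_0$.

Since $\nabla(\nabla S\cdot\nabla S)=2(\nabla S\cdot\nabla)\nabla S$, every step (\ref{eq:steps}) for $S_0$ preserves the states lying on its singular line with momentum along that line. On these states it acts as the corresponding step for the potential $s$. We may therefore assume that there is one degree of freedom, that the action is one of (\ref{eq:models}), and that $X_k$ is subfactorial on compact subsets of $\C^2$.

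The two models have the respective scaling maps
\[
\delta_\lambda(q,p)=(\lambda^\alpha q,\,\lambda^{\alpha+1}p),\qquad
\delta_\lambda(q,p)=\bigl(q+(2/\nu)\ln\lambda,\,\lambda p\bigr),
\]
which satisfy $U_h\circ\delta_\lambda=\delta_\lambda\circ U_{\lambda h}$. Their generator $E=d\delta_\lambda/d\lambda|_{\lambda=1}$ satisfies $[E,P]=P$. The self-similar solution is $\delta_{1/t}x_*$, where $x_*=(q_*,p_*)$ is a zero of $E+X_0$ with $p_*\ne0$. The derivative of $E+X_0$ at $x_*$ is
\[
\Xi=\begin{pmatrix}\alpha&1\\(\alpha+1)(\alpha+2)&\ \alpha+1\end{pmatrix},
\]
whose eigenvalues, the Kovalevskaya exponents \cite{yoshida83}, are $-1$ and $2\alpha+2$. If $x(t)=\delta_{1/t}Y(t)$, the equation $x(t+1)=U_1x(t)$ becomes
\begin{equation}
Y(t+1)=F_{1/t}\bigl(Y(t)\bigr),\qquad F_h=\delta_{1+h}\circ U_h .
\label{eq:diff}
\end{equation}

\subsection{The Formal Solution}

The same substitution, with $h=1/t$ and $Y(t)=y(h)$, turns $\dot x=\sum_kX_k(x)$ into
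\begin{equation}
-h\frac{dy}{dh}=E(y)+\sum_{k\ge0}h^kX_k(y).
\label{eq:ode}
\end{equation}
We look for a formal solution $y=x_*+u$ with $u=\sum_{k\ge1}y_kh^k$. Write the right side of (\ref{eq:ode}) as $\Xi u+\mathcal N(u)$. The equation for the $k$th coefficient is
\begin{equation}
(k+\Xi)y_k=-\mathcal N(u)_k,
\label{eq:rec}
\end{equation}
whose right side involves only $y_1,\dots,y_{k-1}$. For $k\ge2$ the matrices $k+\Xi$ have uniformly bounded inverses. For $k=1$ we can take $y_1=\kappa P(x_*)$, because
\[
X_1(x_*)=\kappa\bigl([E+X_0,P]-[E,P]\bigr)(x_*)=-\kappa(\Xi+1)P(x_*).
\]

To bound the coefficients, fix any $A\ge1$ and a small $\eta>0$, and put
\[
w_k=\prod_{j=1}^k\min(\eta,A/j),\qquad\Bigl\|\sum_kf_kh^k\Bigr\|=\sum_k|f_k|w_k .
\]
Since $w_{j+k}\le w_jw_k$, this is a Banach algebra norm. Also $w_k\le A^k/k!$ and $X_k$ is subfactorial. So $\sum_{k\ge1}w_k\sup|X_k|$, with the supremum taken over a fixed polydisc about $x_*$, tends to zero with $\eta$ by dominated convergence. For small $\rho$ and $\|u\|\le\rho$ it follows that $\|\mathcal N(u)\|\le C\rho^2+o(1)$ as $\eta\to0$, where $C$ is independent of $A$.

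Choose first $\rho$, independently of $A$, and then $\eta$, so small that the map
\[
u\mapsto y_1h-\sum_{k\ge2}h^k(k+\Xi)^{-1}\mathcal N(u)_k
\]
preserves the ball $\|u\|\le\rho$. By (\ref{eq:rec}) its iterates from $u=0$ converge coefficientwise to the formal solution, which therefore lies in this ball. Let $y^N$ be the partial sum of $y$ through order $N$. As $(A/N)^k\le w_k$ for $k\le N$ once $N\ge A/\eta$, we obtain
\begin{equation}
|y^N(h)-x_*|\le\rho\qquad(|h|\le A/N,\quad N\ge A/\eta).
\label{eq:partial}
\end{equation}

The series $y$ also solves (\ref{eq:diff}) formally. Indeed, cutting off the sum in (\ref{eq:ode}) at $k=N$ leaves $y_1,\dots,y_N$ unchanged. The same argument with $w_k=\eta^k$ shows that the solution then converges, so it describes a true trajectory of the truncated field. The flow of $\sum_{k\le N}h^kX_k$ for time $h$ differs from $U_h$ by $O(h^{N+2})$. Hence the defect
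\[
\varepsilon_N(h)=y^N\bigl(h/(1+h)\bigr)-F_h\bigl(y^N(h)\bigr)
\]
is $O(h^{N+1})$. By (\ref{eq:partial}) it is bounded by a constant for $|h|\le A/2N$ when $N$ is large. Schwarz's lemma gives, for every $A$ and all sufficiently large $N$,
\begin{equation}
|\varepsilon_N(h)|\le C\bigl(2N|h|/A\bigr)^{N+1}\qquad(|h|\le A/2N).
\label{eq:defect}
\end{equation}

\subsection{Incoming and Outgoing Solutions}

For large $R$ consider the two domains
\[
\Omega_\pm=\bigl\{\,t:\ |t|>R,\hbox{ and either }\pm\re t>0\hbox{ or }|\im t|>|t|^{1/2}\bigr\}.
\]
For $t\in\Omega_-$ let $d_t=\min_{\tau\ge0}|t-\tau|$, so that $d_t\ge|t|^{1/2}$. We define an incoming solution by
\begin{equation}
Y_-(t)=\lim_{n\to\infty}F_{1/(t-1)}\circ\cdots\circ F_{1/(t-n)}\Bigl(y^N\bigl(1/(t-n)\bigr)\Bigr).
\label{eq:in}
\end{equation}
On the ball of radius $2\rho$ about $x_*$ the Lipschitz constant of $F_h$ is at most $1+C|h|$ for small $h$. Summing a harmonic series gives
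\[
\prod_{i=1}^j\bigl(1+C/|t-i|\bigr)\le\bigl(|t|\,|t-j|\bigr)^L
\]
for a fixed $L$. So if $N\ge L+1$ is large and $d_t\ge2N/A$, the defects (\ref{eq:defect}), carried forward to $t$, add up to at most
\begin{equation}
\sum_{j\ge1}\bigl(|t|\,|t-j|\bigr)^L\bigl|\varepsilon_N\bigl(1/(t-j)\bigr)\bigr|
\le C|t|^Ld_t^{L+1}\left(\frac{2N}{Ad_t}\right)^{N+1}.
\label{eq:shadow}
\end{equation}
Whenever this is less than $\rho$, induction shows that the orbits in (\ref{eq:in}) stay in the ball. The limit then exists, and its distance from $y^N(1/t)$ is bounded by (\ref{eq:shadow}). It is the same for any two such values of $N$, since the starting points differ by $O(n^{-L-1})$ and this is amplified by only $O(n^L)$.

First take $A=1$ and a fixed large $N>3L$. Then (\ref{eq:shadow}) is $O(d_t^{3L-N})$. So for large $R$ the limit is a holomorphic solution of (\ref{eq:diff}) on $\Omega_-$, and it tends to $x_*$ as $|t|\to\infty$. Using the inverse maps, and starting from $t+n$, we obtain in the same way a solution $Y_+$ on $\Omega_+$.

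Next take any $A$, let $t$ be large and purely imaginary, and choose $N=\lfloor A|t|/2e\rfloor$. Comparing both solutions with $y^N(1/t)$ gives
\[
|Y_+(t)-Y_-(t)|\le C|t|^{2L+1}e^{-A|t|/2e}.
\]
The difference is thus bounded on $\Omega_+\cap\Omega_-$ and decays faster than any exponential along the imaginary axis. The map $\zeta\mapsto i(\zeta+2\sqrt\zeta)$ sends the half-plane $\re\zeta>R$ into the upper of the two components of $\Omega_+\cap\Omega_-$, and sends real points to imaginary ones. By Lemma~\ref{lem:pl}, $Y_+=Y_-$ on that component, and the same argument applies to the lower one. The two solutions therefore form a single holomorphic function $Y$ on $|t|>R$, which tends to $x_*$ at infinity.

Finally, $x(t)=\delta_{1/t}Y(t)$ satisfies $x(t+1)=U_1x(t)$ in a left half-plane. Because $U_1$ is entire, this equation extends $x$ to an entire function of $t$. By analytic continuation its momentum component obeys
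\[
|p(t)|=|t|^{-\alpha-1}\bigl(|p_*|+o(1)\bigr)
\]
as $|t|\to\infty$, uniformly in direction. Liouville's theorem makes $p(t)$ vanish identically, whereas $p_*\ne0$. This contradiction proves Theorem~\ref{thm:growth}.

\section{Conclusions}

We have shown that a splitting integrator conserves an analytic deformation of $\frac12p^2+S(q)$ only when the action is free, both for analytic scalar actions and for meromorphic gauge actions. The proof continues first the action and then the trajectories into the complex domain, and finds that every interacting theory has a trajectory that cannot be continued for all complex time. For interacting polynomial actions, and for actions with complex singularities, the BCH series diverges at almost every point for every non-zero step size, at the factorial rate allowed by the known upper bound.

Calculations made order by order in the step size, such as those of \cite{ck,ksc}, are unaffected, and so is the conservation of a truncated series up to exponentially small errors. What fails in an interacting theory is the existence of an analytic function for which these expansions sum to an exact conservation law.

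Our results have three limits. They concern dependence on the step size near $h=0$, and say nothing about quantities conserved at one fixed step size. For entire actions that are not polynomials we have proved Theorem~\ref{thm:main} but not the factorial rate. Lastly, we have not determined which actions admit an exact shadow Hamiltonian once counterterms with poles are allowed. The examples of \cite{mcmillan,suris89} show that this class is larger than that of free fields.

\appendix
\section{Two Facts from Complex Analysis}

\begin{lemma}\label{lem:spread}
Let $f_k$ be holomorphic on a connected complex manifold, with $|f_k|^{1/k}$ locally uniformly bounded. Suppose that $|f_k|^{1/k}\to0$ pointwise on a set of positive measure among the real points of some holomorphic chart. Then $|f_k|^{1/k}\to0$ uniformly on every compact set.
\end{lemma}
\begin{proof}
By Egorov's theorem the convergence is uniform on a compact set $Z$ of positive measure, which we may take inside a small ball. Such a set is not pluripolar. The two-constants theorem \cite{klimek} states that, for concentric balls $Z\subset B\Subset B'$, there is a $\theta\in(0,1]$ with
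\[
\sup_B|f|\le\Bigl(\sup_Z|f|\Bigr)^\theta\Bigl(\sup_{B'}|f|\Bigr)^{1-\theta}
\]
for every bounded holomorphic $f$ on $B'$. Hence the convergence is uniform on $B$. Repeating the argument along a chain of overlapping balls reaches any point.\footnote{Potential theory was used to prove dichotomies between convergence and divergence of Hamiltonian perturbation series in \cite{pm}.}
\end{proof}

\begin{lemma}\label{lem:pl}
A bounded holomorphic function $f$ on a half-plane $\re\zeta>R$ that decays faster than every exponential along the real axis vanishes identically.
\end{lemma}
\begin{proof}
After a translation we may assume that $f$ is holomorphic with $|f|\le M$ for $\re\zeta\ge0$. For every $A>0$ the function $e^{A\zeta}f(\zeta)$ has exponential type and is bounded on the imaginary axis and the positive real axis. The Phragm\'en--Lindel\"of theorem shows that it is bounded in each of the two quadrants, and then that it is bounded by $M$ in the half-plane. Now let $A\to\infty$.
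\end{proof}

\end{document}
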